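\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\V}{{\mathbb V}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[Rate of Convergence of Two-Sample U-Statistic Processes]{The Rate of Convergence of Two-Sample U-Statistic Processes under Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dehling, Fried, Garcia and Wendler proved a functional central limit theorem for the two-sample U-statistic process of weakly dependent data. We weaken its hypotheses and determine its rate of convergence. If the dependence coefficients are $O(k^{-\nu})$ with $1<\nu\le2$ and the limit is non-degenerate, then boundary crossing probabilities converge at the rate $n^{-(\nu-1)/2+o(1)}$. The exponent is optimal for every such $\nu$. Under the original hypotheses the rate is $n^{-1/2+o(1)}$. The results apply to the Wilcoxon change-point test.
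\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Critical values of change-point tests for time series are usually taken from a limit theorem, so the accuracy of their level depends on its rate of convergence. Many such tests, among them the CUSUM test and the robust Wilcoxon test, are based on the process
\begin{equation}\label{eq:process}
\sum_{i=1}^{[n\lambda]}\sum_{j=[n\lambda]+1}^n h(X_i,X_j),\qquad 0\le\lambda\le1 .
\end{equation}
Its Gaussian limit was found by Cs\"org\H{o} and Horv\'ath (1988) for independent data. Dehling, Fried, Garcia and Wendler (2013) treated bounded kernels and functionals of absolutely regular processes. Their dependence coefficients have to be summable with the weight $k^2$, which amounts to a decay faster than $k^{-3}$.

In this paper the coefficients only have to be $O(k^{-\nu})$ for some $\nu\in(1,2]$. We show that the probability that the normalized process stays in a band differs from its limit by at most $n^{-(\nu-1)/2+o(1)}$, and that this exponent cannot be improved. Thus a decay of order $k^{-2}$ already gives the Berry--Esseen exponent $1/2$ of independent data.

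The theorem of Dehling et al.\ (2013) has been extended to H\"older norms by Ra\v{c}kauskas and Wendler (2020), to monitoring by Kirch and Stoehr (2019), to empirical U-processes by Dehling, Giraudo and Sharipov (2020), and to weighted tests by Dehling, Vuk and Wendler (2020). For one-sample U-statistics of absolutely regular data, Giraudo (2023, 2026) proved functional limit theorems under $k^2\beta(k)\to0$ and $\sum k\beta(k)<\infty$, respectively. Li, Cai and Hu (2026) obtained strong approximations for independent high-dimensional data. We know of no earlier rate of convergence for (\ref{eq:process}) under dependence.

More is known for partial sums. Nagaev (1970) proved the rate $n^{-1/2}$ for boundary crossing probabilities of independent summands. For a single sum of dependent variables, this rate was obtained by Bolthausen (1980) for Markov chains, by Rio (1996) under uniform mixing and by Jirak (2016) for Bernoulli shifts; see \cite{BE26} for recent work on Studentized sums and U-statistics. For general strongly mixing sequences with polynomial rates, the bound of Tikhomirov (1980) loses a power of $n$. Sharp rates in that setting are known for the Wasserstein distance; see Dedecker and Rio (2008) and Dedecker, Merlev\`ede and Rio (2009). To our knowledge, our bound is new even for the CUSUM kernel.

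The proof has two main steps. The first is a recursion over scales for the Wasserstein distance between maxima. It rests on the fact that, at each scale, only a few blocks compete for the maximum. The second step passes to the Kolmogorov distance without losing a power of $n$. By stationarity, we may average the statistic over shifts of the observation window. The Fourier transform of the resulting occupation measure is small in $L_2$, and this controls the effect of errors that are common to all shifts, however they depend on the data.

\section{Definitions and Main Results}

Let $(X_i)_{i\in\Z}$ be a stationary process with values in a standard Borel space and marginal distribution $F$. Let $h(x,y)$ be a bounded measurable real kernel. We first recall the setting of Dehling et al.\ (2013).

\begin{definition}
(i) For a stationary process $(\zeta_i)_{i\in\Z}$, let $\beta(k)$ be the total variation distance between the joint law of $(\zeta_i)_{i\le0}$ and $(\zeta_i)_{i\ge k}$ and the product of their laws. The process is absolutely regular if $\beta(k)\to0$.

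(ii) A real process $X_i=f((\zeta_{i+j})_{j\in\Z})$ is a $1$-approximating functional with constants $(a_k)$ if $E|X_0-E(X_0\,|\,\zeta_{-k},\ldots,\zeta_k)|\le a_k$.

(iii) The kernel is $1$-continuous with modulus $\phi$, where $\phi(0+)=0$, if
\begin{align*}
E\big(|h(X',Y)-h(X,Y)|1_{\{|X-X'|\le\epsilon\}}\big)&\le\phi(\epsilon),\\
E\big(|h(X,Y')-h(X,Y)|1_{\{|Y-Y'|\le\epsilon\}}\big)&\le\phi(\epsilon)
\end{align*}
whenever $X',Y'$ have law $F$, and $(X,Y)$ has law $F\otimes F$ or the law of some pair $(X_0,X_k)$; see Borovkova, Burton and Dehling (2001).
\end{definition}

We write the Hoeffding decomposition as $h(x,y)=\theta+h_1(x)+h_2(y)+g(x,y)$, where
\[
\theta=\iint h\,dF\,dF,\quad h_1(x)=\int h(x,y)F(dy)-\theta,\quad h_2(y)=\int h(x,y)F(dx)-\theta .
\]
The kernel $g$ is degenerate: its $F$-integral in either variable vanishes. Our proofs use the dependence structure only through the following property.

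\begin{definition}
Condition $(D_\nu)$ holds if, on an extension of the probability space, there is a sequence $(X_i^*)_{i\in\Z}$ with the following properties. The halves $(X_i^*)_{i\le0}$ and $(X_i^*)_{i\ge1}$ are independent and have the laws of $(X_i)_{i\le0}$ and $(X_i)_{i\ge1}$. Moreover, for all $m\ge1$,
\begin{align}
E|h_l(X_i)-h_l(X_i^*)|&\le Cm^{-\nu}&&\text{if } |i|\ge m,\ l=1,2,\label{eq:D1}\\
E|h(X_i,X_j)-h(X_i^*,X_j^*)|&\le Cm^{-\nu}&&\text{if } |i|,\ |j|,\ j-i\ge m.\label{eq:D2}
\end{align}
\end{definition}

\begin{proposition}\label{prop:D}
Condition $(D_\nu)$ holds in each of the following cases.

(i) The process $(X_i)$ is absolutely regular with $\beta(k)=O(k^{-\nu})$.

(ii) The process $(X_i)$ is a $1$-approximating functional of an absolutely regular process, $h$ is $1$-continuous, and
\begin{equation}\label{eq:new}
\beta(k)+\inf_{\epsilon>0}\big(\phi(\epsilon)+a_k/\epsilon\big)=O(k^{-\nu}).
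\end{equation}
\end{proposition}

Under $(D_\nu)$ with $\nu>1$, the series $\sigma_{kl}=\sum_{j\in\Z}\Cov(h_k(X_0),h_l(X_j))$ converge absolutely. Let $W=(W_1,W_2)$ be a Brownian motion with covariance matrix $\Sigma=(\sigma_{kl})$, and put
\begin{align*}
T_n(\lambda)&=n^{-3/2}\sum_{i=1}^{[n\lambda]}\sum_{j=[n\lambda]+1}^n(h(X_i,X_j)-\theta),\\
Z(\lambda)&=(1-\lambda)W_1(\lambda)+\lambda(W_2(1)-W_2(\lambda)).
\end{align*}
A bound in the Kolmogorov distance requires a non-degenerate limit. Let $\V$ be the smallest linear subspace of $\R^2$ that contains $(h_1(X_0),h_2(X_0))$ almost surely. We shall assume that
\begin{equation}\tag{N}
\V\neq\{0\}\quad\text{and}\quad\Sigma\text{ is positive definite on }\V .
\end{equation}
For symmetric and anti-symmetric kernels, (N) just says that $\sigma_{11}>0$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $h$ be bounded and let $(D_\nu)$ hold for some $\nu\in(1,2]$. Then $T_n$ converges in distribution to $Z$ in $D[0,1]$. If in addition {\rm(N)} holds, then the following bounds are valid for large $n$, with
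\[
r_n=n^{-(\nu-1)/2}\exp\big(C\sqrt{\log n\,\log\log n}\big).
\]

(i) Let $b>0$, $\delta=(\log n)^{-b}$ and $\K=\Z\cap[\delta n,(1-\delta)n]$. For all intervals $J_k\subset\R$,
\[
\big|P(T_n(k/n)\in J_k\text{ for all }k\in\K)-P(Z(k/n)\in J_k\text{ for all }k\in\K)\big|\le r_n .
\]

(ii) If $f_-,f_+$ are Lipschitz functions with $f_-<0<f_+$ at the points $0$ and $1$, then
\[
\big|P(f_-<T_n<f_+\text{ on }[0,1])-P(f_-<Z<f_+\text{ on }[0,1])\big|\le r_n .
\]

(iii) We have
\[
\Delta_n:=\sup_{x\in\R}\Big|P\Big(\sup_\lambda|T_n(\lambda)|\le x\Big)-P\Big(\sup_\lambda|Z(\lambda)|\le x\Big)\Big|\le r_n .
\]
The constant $C$ depends only on the process, the kernel, and on $b$ in (i) or $f_\pm$ in (ii).
\end{theorem}

\begin{remark}
(i) The hypothesis of Dehling et al., in the form quoted by Kirch and Stoehr (2019, Lemma 1), is
\begin{equation}\label{eq:old}
\sum_k k^2\big(\beta(k)+\sqrt{a_k}+\phi(\sqrt{a_k})\big)<\infty .
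\end{equation}
It implies (\ref{eq:new}) with $\nu=2$. Hence Theorem~\ref{th:main} contains their theorem and, under (N), adds the rate $n^{-1/2+o(1)}$.

(ii) The 2013 preprint has $\phi(a_k)$ in place of $\phi(\sqrt{a_k})$, which is not sufficient. Let $K_1=10$ and $K_{r+1}=K_r^{10}$. Let $\xi_i^r$ be the indicator of $\sum_{|j|\le K_{r+1}}\zeta^r_{i+j}>0$, where all $\zeta_j^r$ are independent standard normal variables. Put $X_i=\sum_rK_{r+1}^{-8}\xi_i^r$, $u(X_i)=\sum_rK_r^{-4}\xi_i^r$ and $h(x,y)=u(x)-u(y)$. For $K_r\le k<K_{r+1}$ one can take $a_k=0.6K_{r+1}^{-8}$ and $\phi(a_k)=2K_{r+1}^{-4}$, so the series converges. But for $n=K_{r+1}$, the $r$-th component adds to $T_n(1/2)$ an independent term of order $K_r$, so $T_n$ is not tight. Note also that $\sigma_{12}$ has to be defined by the two-sided series above, since cross-covariances need not be symmetric in the lag.

(iii) Part (i) of the theorem requires no regularity of the boundaries. It therefore covers trimmed maxima with arbitrary weights.
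\end{remark}

The exponent in Theorem~\ref{th:main} is the best possible, already for the CUSUM kernel.

\begin{theorem}\label{th:lower}
For every $\nu\in(1,2]$ there is a stationary process with values in $[-2,2]$ and $\beta(k)=O(k^{-\nu})$ such that, for $h(x,y)=x-y$, condition {\rm(N)} holds and
\[
\limsup_{n\to\infty}\ n^{(\nu-1)/2}(\log n)^2\,\Delta_n=\infty .
\]
\end{theorem}

Faster mixing cannot improve the exponent $1/2$ in Theorem~\ref{th:main}(i). Indeed, for independent random signs and even $n$, the same kernel gives $P(T_n(1/2)=0)\ge cn^{-1/2}$. We do not know whether the factor $n^{o(1)}$ in $r_n$ can be replaced by a power of $\log n$.

\section{Application to Change Point Problems}

To test for a level shift at an unknown time, Dehling et al.\ (2013) use the Wilcoxon and CUSUM statistics
\begin{align*}
T_{1,n}&=n^{-3/2}\max_{k<n}\Big|\sum_{i\le k<j\le n}\big(1_{\{X_i<X_j\}}-\tfrac12\big)\Big|,\\
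T_{2,n}&=n^{-3/2}\max_{k<n}\Big|\sum_{i\le k<j\le n}(X_i-X_j)\Big| .
\end{align*}
Let $\sigma_1^2=\sum_{j\in\Z}\Cov(F(X_0),F(X_j))$ and $\sigma_2^2=\sum_{j\in\Z}\Cov(X_0,X_j)$, where $F$ also denotes the distribution function. Let $W^{(0)}$ be a standard Brownian bridge.

\begin{theorem}\label{th:tests}
Let $(X_i)$ be a $1$-approximating functional of an absolutely regular process, and let $1<\nu\le2$. The bound
\[
\sup_x\Big|P(T_{l,n}\le\sigma_lx)-P\Big(\sup_\lambda|W^{(0)}(\lambda)|\le x\Big)\Big|\le r_n
\]
holds for large $n$ in the following cases:

(i) $l=1$, $\sigma_1>0$, $F$ has a bounded density and $\beta(k)+\sqrt{a_k}=O(k^{-\nu})$;

(ii) $l=2$, $\sigma_2>0$, $X_0$ is bounded and $\beta(k)+a_k=O(k^{-\nu})$.
\end{theorem}

\begin{proof}
In both cases $h_2=-h_1$, so $Z$ has the law of $\sigma_lW^{(0)}$ and (N) holds. We check $(D_\nu)$ with the coupling constructed in the proof of Proposition~\ref{prop:D}. In case (ii) it gives $E|X_i-X_i^*|\le 2a_k+C\beta(k)$ for $|i|\ge2k$, which suffices.

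In case (i), $h_1=1/2-F$ is bounded and Lipschitz, which gives (\ref{eq:D1}). The indicators $1_{\{X_i<X_j\}}$ and $1_{\{X_i^*<X_j^*\}}$ can differ only if $|X_i-X_i^*|>\epsilon$, $|X_j-X_j^*|>\epsilon$ or $|X_i-X_j|\le2\epsilon$. The first two events are controlled by (\ref{eq:close}) below. If $j-i\ge4k$, the same coupling with the origin midway between $i$ and $j$ shows that the third has probability at most $C\epsilon+2\beta(k)+4a_k/\epsilon$. Taking $\epsilon=k^{-\nu}$ gives (\ref{eq:D2}).
\end{proof}

\begin{remark}
In practice $\sigma_l$ is replaced by an estimator $\hat\sigma_l$. The logarithm of $\sup|W^{(0)}|$ has a bounded density, so the error in the level is then at most $r_n+C\eta+P(|\hat\sigma_l/\sigma_l-1|>\eta)$ for every $\eta\in(0,1/2)$. We do not study the estimation error here.
\end{remark}

\section{Auxiliary Results}

In this section we assume $(D_\nu)$ and (N), take $\delta$ and $\K$ from Theorem~\ref{th:main}(i), and let $n$ be large. Put
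\[
H=n^{1-\nu/2},\qquad\text{so that}\qquad H/\sqrt n=n^{-(\nu-1)/2}.
\]
We write $A\preceq B$ or $A=O^*(B)$ if $|A|\le C(\log n)^CB$, where $C$ depends only on the process, the kernel and $b$.

Let $Y_i=(h_1(X_i),h_2(X_i))$ and $S_k=Y_1+\cdots+Y_k$. Let $G_i$ be independent $N(0,\Sigma)$ vectors. A star marks quantities computed from $(X_i^*)$. To \emph{cut at} $c$ means to apply $(D_\nu)$ with the origin moved to $c$. The distance $d_W(U,V)$ is the supremum of $|Ef(U)-Ef(V)|$ over $1$-Lipschitz functions $f$.

The proof of Theorem~\ref{th:main} uses three results. Proposition~\ref{prop:deg} bounds the degenerate part, Proposition~\ref{prop:max} compares maxima of the linear part with Gaussian maxima, and Proposition~\ref{prop:shift} leads to the Kolmogorov distance.

\subsection{The degenerate part}

For intervals $I,J$ of integers, $I<J$ means that $I$ lies to the left of $J$. Put
\[
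R[p,q]=\max_{I<J;\ I,J\subset[p,q]}\Big|\sum_{i\in I}\sum_{j\in J}g(X_i,X_j)\Big| .
\]
The second moment computation in the next proof follows Dehling et al.\ (2013).

\begin{proposition}\label{prop:deg}
We have $\|R[-n,n]\|_2\preceq nH$.
\end{proposition}

\begin{proof}
Let $I<J$, $i,i'\in I$, $j,j'\in J$ and $d=\max(|i-i'|,|j-j'|)$. We claim that
\[
|Eg(X_i,X_j)g(X_{i'},X_{j'})|\le C\big((1+d)^{-\nu}+(j-i)^{-\nu}+(j'-i')^{-\nu}\big).
\]
We may assume $d\ge2$. Cut midway between the two indices that define $d$. By (\ref{eq:D1}) and (\ref{eq:D2}), passing to starred variables changes the expectation by at most the stated bound. One of the four starred variables is independent of the other three, so the new expectation vanishes by degeneracy. This proves the claim.

At most $s$ pairs in $I\times J$ have $j-i=s$. Summation therefore gives
\[
E\Big(\sum_{I\times J}g(X_i,X_j)\Big)^2\le C|I||J|\sum_{s\le2n}s^{1-\nu}\preceq|I||J|H^2 .
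\]
Fix two dyadic lengths and sum this bound over all dyadic intervals $I<J$ in $[-n,n]$ of these lengths. We find that the maximum over these pairs has $L_2$-norm $O^*(nH)$. Every interval is a disjoint union of at most two dyadic intervals of each length, and the proposition follows.
\end{proof}

\subsection{Partial sums}

\begin{lemma}\label{lem:cut}
Let $L\le n$.

(a) We have $|EY_0Y_j^\top|\le Cj^{-\nu}$ for $j\ge1$. The matrix $\Sigma_L=ES_LS_L^\top$ satisfies $|\Sigma_L|\le CL$ and $|\Sigma_L-L\Sigma|\preceq L^{2-\nu}$.

(b) The variable $\rho_L=\sum_{|i|\le L}|Y_i-Y_i^*|$ satisfies $E\rho_L\le C$, $\|\rho_L\|_2\preceq H$ and $E\rho_L^{\nu+1}\le CL$.

(c) Consider the restrictions of $(Y_i)$ to $K$ disjoint intervals, separated by gaps of at least $q\ge0$ indices. They can be coupled with independent blocks of the same laws so that the expected $\ell^1$-distance is at most $CK(1+q)^{1-\nu}$.
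\end{lemma}

\begin{proof}
For (a), cut at $[j/2]$ and sum over the lags. For (b), use (\ref{eq:D1}) and the inequality $(\sum_{i\ge1}x_i)^p\le p\sum_{i\ge1}i^{p-1}x_i$, valid for $x_i\in[0,1]$ and $p\ge1$. For (c), a cut in the middle of the first gap makes the first block independent of the others, at the cost $C(1+q)^{1-\nu}$. Now proceed by induction.
\end{proof}

For a finite sequence $y$, let $M(y)$ be the largest norm of its initial partial sums. Put $M_L=M(Y_1,\ldots,Y_L)$ and $x_L=\sqrt L(\log n)^2$. The next bound is an inequality of Fuk--Nagaev type; compare Rio (2017).

\begin{lemma}\label{lem:FN}
For $L\le n$ and $x\ge x_L$ we have $P(M_L>x)\preceq Lx^{-\nu-1}$. Consequently,
\[
P(M_L>x_L)\preceq H/\sqrt L,\qquad E(M_L-x_L)_+\preceq H,\qquad E(M_L-x_L)_+^{\nu+1}\preceq L,
\]
and $EM_L\preceq\sqrt L$. The same bounds hold for $(G_i)$.
\end{lemma}

\begin{proof}
Since $M_L\le CL$, we may assume $x\le CL$. Form consecutive blocks of length $q=[x/(\log n)^2]\ge1$. An incomplete block contributes at most $Cq\le x/2$. By Lemma~\ref{lem:cut}(c), the odd blocks can be replaced by independent ones, with an error that exceeds $x/8$ with probability at most $CLq^{-\nu}/x$. The same holds for the even blocks.

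The independent block sums are centered, bounded by $Cq$, and have total variance at most $CL$. By Bernstein's maximal inequality, their partial sums exceed $x/8$ in norm with probability at most $C\exp(-cx^2/(L+qx))\le C\exp(-c(\log n)^2)$. This proves the tail bound. The other bounds follow by integration up to $CL$, since $L^{1-\nu/2}\le H$. For $(G_i)$, use Gaussian tail bounds.
\end{proof}

One-dimensional versions of the next lemma are due to Dedecker and Rio (2008) and Dedecker, Merlev\`ede and Rio (2009). The short proof below uses Zolotarev's ideal metric and Bergstr\"om's convolution argument.

\begin{lemma}\label{lem:W1}
For $L\le n$ we have $w_L:=d_W(S_L,G_1+\cdots+G_L)\preceq H$.
\end{lemma}

\begin{proof}
Let $N_A$ denote a centered normal vector with covariance $A$, independent of everything else. Interpolation between two covariances $A,A'$ gives
\begin{equation}\label{eq:interp}
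|Ef(N_A)-Ef(N_{A'})|\le C|A-A'|\sup_{0\le u\le1}E|\nabla^2f(N_{uA+(1-u)A'})| .
\end{equation}
Let $\mathcal F$ be the class of functions on $\V$ whose Hessian is H\"older continuous with exponent $\nu-1$ and constant $1$. Put $z_L=\sup_{f\in\mathcal F}|Ef(S_L)-Ef(N_{\Sigma_L})|$. The first two moments agree, so in this supremum we may assume $|\nabla f(y)|\le|y|^\nu$ and $|\nabla^2f(y)|\le|y|^{\nu-1}$.

Write $L=L'+L''$ with $L'=[L/2]$. A cut at $L'$ yields independent copies $S',S''$ of $S_{L'},S_{L''}$ with $|S_L-S'-S''|\le\rho$, where $\rho$ has the law of $\rho_L$. By the last two lemmas and H\"older's inequality,
\[
E|f(S_L)-f(S'+S'')|\le CE\big[\rho\,\big(x_L^\nu+(M_L-x_L)_+^\nu+\rho^\nu\big)\big]\preceq L .
\]
The class $\mathcal F$ is translation invariant, so replacing $S'$ and $S''$ by normal vectors costs at most $z_{L'}+z_{L''}$. By (\ref{eq:interp}), changing the covariance from $\Sigma_{L'}+\Sigma_{L''}$ to $\Sigma_L$ costs $O^*(L^{2-\nu}L^{(\nu-1)/2})=O^*(L)$. Thus $z_L\le z_{L'}+z_{L''}+O^*(L)$. As $z_1\le C$, iteration gives $z_L\preceq L$.

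Now let $f$ be $1$-Lipschitz. By (N), the second and third derivatives of $y\mapsto Ef(y+N_{L'\Sigma})$ on $\V$ are $O(L^{-1/2})$ and $O(L^{-1})$. Hence this function belongs to $CL^{-\nu/2}\mathcal F$. We compare successively
\[
S_L,\qquad S'+S'',\qquad N_{L'\Sigma}+S'',\qquad N_{L'\Sigma}+N_{\Sigma_{L''}},\qquad N_{L\Sigma},
\]
and obtain
\[
w_L\le C+w_{L'}+CL^{-\nu/2}z_{L''}+O^*(L^{3/2-\nu})\le w_{L'}+O^*(H).
\]
Iterating $O(\log n)$ times proves the lemma.
\end{proof}

\subsection{Maxima of the linear part}

For $k\in\K$, let $\gamma_k$ be the orthogonal projection of $(n/k-1,-1)$ onto $\V$. Then $|\gamma_k|\preceq1$. With a superscript $(2)$ for the second coordinate, the Hoeffding decomposition reads
\begin{equation}\label{eq:lin}
\frac{n^{3/2}}k\,T_n(k/n)=\gamma_k\cdot S_k+S_n^{(2)}+\frac1k\sum_{i\le k<j\le n}g(X_i,X_j).
\end{equation}
The same formula with $G$ in place of $Y$, and without the last term, represents $(Z(k/n))_{k\in\K}$.

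Let $I\subset\K$ be an interval. For $y\in\V^I$, put $s_k=\sum_{i\in I,\,i\le k}y_i$, and let $s(y)$ be the total sum. We call a functional \emph{admissible on $I$} if it has the form
\[
\Psi(y)=\psi\Big(s(y),\ \max_{k\in I}(\gamma_k\cdot s_k+f_k^+),\ \max_{k\in I}(-\gamma_k\cdot s_k+f_k^-)\Big),
\]
where $\psi$ is $1$-Lipschitz and the $f_k^\pm$ are arbitrary real numbers. Let $e(L)$ be the supremum of $|E\Psi(Y)-E\Psi(G)|$ over all admissible functionals on intervals of length at most $L$.

\begin{proposition}\label{prop:max}
We have $e(n)\le H\exp(C\sqrt{\log n\,\log\log n})$.
\end{proposition}

\begin{proof}
Comparison with $\Psi(0)$ shows that $e(L)\preceq\sqrt L$. We shall prove that, uniformly in $K,L\le n$,
\begin{equation}\label{eq:rec}
e(KL)\preceq e(L)+K^2H .
\end{equation}
The proposition follows by taking $K=\lceil\exp\sqrt{\log n\log\log n}\,\rceil$ and iterating $\lceil\log n/\log K\rceil$ times.

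\emph{Step 1: Replacing one block at a time.} Let $\Psi$ be admissible on $I$, where $L<|I|\le KL$. Divide $I$ into at most $K$ consecutive blocks $I_0,I_1,\ldots$ of length $L$; the last may be shorter. By Lemma~\ref{lem:cut}(c), at the cost $O^*(K)$ we may replace the restrictions of $Y$ by independent blocks $Y^i$. By Lemma~\ref{lem:W1}, we can couple them with Gaussian blocks $G^i$ so that the pairs $(Y^i,G^i)$ are independent and $E|s(Y^i)-s(G^i)|\preceq H$.

We follow Lindeberg's scheme. Fix $j$, and consider the sequence that equals $G^i$ on $I_i$ for $i<j$, a variable block $y$ on $I_j$, and $Y^i$ on $I_i$ for $i>j$. Let $\Psi_j(y)$ be the value of $\Psi$ at this sequence, and let $m_i^\pm(y)$ be the maximum of $\pm\gamma_k\cdot s_k+f_k^\pm$ over $k\in I_i$. Let $d_j$ be the conditional expectation of $\Psi_j(Y^j)-\Psi_j(G^j)$, given the pairs with $i\ne j$. It remains to bound $\sum_jE|d_j|$.

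Given those pairs, $\Psi_j$ is an $O^*(1)$-Lipschitz function of $s(y)$, $m_j^+(y)$ and $m_j^-(y)$. It is therefore an $O^*(1)$ multiple of an admissible functional on $I_j$, and
\begin{equation}\label{eq:dj1}
|d_j|\preceq e(L).
\end{equation}

\emph{Step 2: Blocks that do not compete.} Put $\eta_i=\max_{k\in I_i}|\gamma_k|$. Let $A_j$ be the event that for each of the two signs there is an $i\ne j$ with
\[
\eta_i\le2\eta_j\qquad\text{and}\qquad m_i^\pm(0)\ge m_j^\pm(0)+3\eta_jx_L .
\]
This event depends only on the pairs with index different from $j$. We always have $|m_i^\pm(y)-m_i^\pm(0)|\le\eta_iM(y)$. Hence, on $A_j$, omitting $I_j$ from the two maxima changes each of them by at most $3\eta_j(M(y)-x_L)_+$. After this omission, $\Psi_j$ is an $O^*(1)$-Lipschitz function of $s(y)$ alone. Lemmas~\ref{lem:FN} and~\ref{lem:W1} give
\begin{equation}\label{eq:dj2}
|d_j|\preceq H\qquad\text{on }A_j .
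\end{equation}

\emph{Step 3: Few blocks compete.} We show that
\begin{equation}\label{eq:count}
\sum_jP(A_j^c)\preceq1+K^2H/\sqrt L .
\end{equation}
Together with (\ref{eq:dj1}), (\ref{eq:dj2}) and $e(L)\preceq\sqrt L$, this proves (\ref{eq:rec}).

Write $\gamma_k=\gamma'+(n/k)\gamma''$, where $\gamma',\gamma''$ are fixed vectors, not both zero. On $\K$ we have
\[
|\gamma''||k-k'|/n\le|\gamma_k-\gamma_{k'}|\le|\gamma''||k-k'|/(\delta^2n).
\]
Let $\tau=|\gamma''|L/(\delta^2n)$ and $Q=\lceil(\log n)^6\rceil$. Discard the indices $j$ with $j<Q$ or $\eta_j<2\tau$. By the lower bound just displayed, there are $O(Q+\delta^{-2})=O^*(1)$ of them. For each remaining $j$ we have $c/n\le\eta_j\preceq1$. By the upper bound, there is also a unit vector $v_j\in\V$ with $\gamma_k\cdot v_j\ge\eta_j/2$ on $I_j$. Sort the remaining indices into $O^*(1)$ classes, according to $[\log_2\eta_j]$ and the residue of $j$ modulo $Q$.

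Define
\[
B_i=\sum_{l<i}s(G^l),\qquad \mu_i^\pm(z)=\max_{k\in I_i}(\pm\gamma_k\cdot z+f_k^\pm).
\]
Let $\Omega_0$ be the event that all $M(Y^i)$, all $M(G^i)$, and $\sum_i|s(Y^i)-s(G^i)|$ are at most $x_L$. Then $P(\Omega_0^c)\preceq KH/\sqrt L$. On $\Omega_0$ we have $|m_i^\pm(0)-\mu_i^\pm(B_i)|\le3\eta_ix_L$ for all $i$.

Let $j$ belong to the class $\mathcal C$. On $\Omega_0\setminus A_j$, for one of the signs,
\begin{equation}\label{eq:near}
\mu_j^\pm(B_j\pm24x_Lv_j)\ge\mu_j^\pm(B_j)+12\eta_jx_L>\max_{i\in\mathcal C\setminus\{j\}}\mu_i^\pm(B_i).
\end{equation}
Given the $B_i$ with $i\in\mathcal C\setminus\{j\}$, the vector $B_j$ is normal with covariance at least $QL\Sigma/2$. In standardized coordinates, the shift $24x_Lv_j$ thus has length $O(1/\log n)$. The likelihood ratio of the shifted law to the original law is at most $2$, except on a set of probability at most $1/n$ under the shifted law. So the probability of (\ref{eq:near}) is at most
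\[
2P\Big(\mu_j^\pm(B_j)>\max_{i\in\mathcal C\setminus\{j\}}\mu_i^\pm(B_i)\Big)+\frac1n .
\]
For a fixed sign, the events in this bound are disjoint as $j$ runs through $\mathcal C$. Summing over indices, signs and classes proves (\ref{eq:count}).
\end{proof}

\subsection{Averaging over shifts}

Assume now that $\sigma_{22}>0$. Put $\xi_i=h_2(X_i)$ and $\varphi_d(t)=E\exp(it(\xi_1+\cdots+\xi_d))$, with $\varphi_0=1$. Lemma~\ref{lem:W1} gives
\begin{equation}\label{eq:phi}
|\varphi_d(t)|\le e^{-\sigma_{22}dt^2/2}+O^*(H|t|),\qquad d\le n .
\end{equation}
The next lemma shows that the second term can be dropped when we sum over $d$. For a cut at $0$ and $D\le n$, we write
\[
\omega_D=\sum_{-D<i\le D}(\xi_i-\xi_i^*).
\]
By Lemma~\ref{lem:cut}(b), $\|\omega_D\|_2\preceq H$.

\begin{lemma}\label{lem:A}
There is a constant $B$ such that, with $t_1=H^{-1}(\log n)^{-B}$,
\[
A(t):=\sum_{d=0}^n|\varphi_d(t)|\preceq t^{-2}\qquad\text{for }0<|t|\le t_1 .
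\]
\end{lemma}

\begin{proof}
Let $D\ge D_0=\lceil t^{-2}(\log n)^2\rceil$ and $4D<n$. Below, $d$ ranges over $4D<d\le\min(8D,n)$ and $r$ over $D<r\le2D$. Choose complex numbers $c_d$ of modulus one with $c_d\varphi_d=|\varphi_d|$, and put
\[
U=\sum_{r,d}c_d\exp\Big(it\sum_{-r<j\le d-r}\xi_j\Big).
\]
By stationarity, $EU=D\sum_d|\varphi_d|$. Every interval $(-r,d-r]$ contains $(-D,D]$, so (\ref{eq:D1}) gives
\[
E|U-e^{it\omega_D}U^*|\le C|t|D^{3-\nu}.
\]
The two halves of the starred sequence are independent. Hence
\begin{align*}
|EU^*|&\le\sum_{r,d}|\varphi_r||\varphi_{d-r}|\le DA(t)\max_r|\varphi_r|,\\
E|U^*|^2&\le\sum_{r,d,r',d'}|\varphi_{|r-r'|}|\,|\varphi_{|(d-r)-(d'-r')|}|\le16D^2A(t)^2 .
\end{align*}
Since $|E(e^{it\omega_D}-1)U^*|\le|t|\,\|\omega_D\|_2\|U^*\|_2$, we conclude from (\ref{eq:phi}) that
\[
\sum_d|\varphi_d|\le\big(n^{-1}+O^*(H|t|)\big)A(t)+C|t|H^2 .
\]
Sum this over the $O(\log n)$ values $D=2^lD_0$, and bound the terms with $d\le4D_0$ by $1$. For $B$ large, the total coefficient of $A(t)$ on the right is at most $1/2$. Thus $A(t)\preceq D_0+|t|H^2\preceq t^{-2}$.
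\end{proof}

Let $N=\max\K$, $D=[(n-N)/4]$ and $t_0=D^{-1/2}\log n$. Note that $n\preceq D$. Part (b) of the next proposition plays the role of the randomized concentration inequality of Chen and Shao (2007) for independent data. The Fourier bound for an occupation measure in its proof goes back to Berman (1969).

\begin{proposition}\label{prop:shift}
Let $\Phi(y_1,\ldots,y_n)=\Lambda(y_1,\ldots,y_N)+\sum_{N<i\le n}y_i^{(2)}$, where $\Lambda$ is $O^*(1)$-Lipschitz for the $\ell^1$-norm. Write $\Phi(Y)=\Phi(Y_1,\ldots,Y_n)$. Then

(a) $|Ee^{it\Phi(Y)}|\preceq H/\sqrt n$ for $t_0\le|t|\le t_1$;

(b) $P\big(|\Phi(Y)|\le R[1,n]/(\delta n)\big)\preceq H/\sqrt n$.
\end{proposition}

\begin{proof}
For $D<s\le2D$, let $\Phi_s=\Phi(Y_{s-n+1},\ldots,Y_s)$. Each $\Phi_s$ has the law of $\Phi(Y)$. Since $s-n+N\le-2D$, we can write
\[
\Phi_s=\Lambda_s+\sum_{-2D<j\le s}\xi_j,
\]
where $\Lambda_s$ is an $O^*(1)$-Lipschitz function of $(Y_j)_{j\le-2D}$. Let $\mu$ be the empirical distribution of the $D$ values $\Phi_s$, and let $\hat\mu(t)=D^{-1}\sum_se^{it\Phi_s}$.

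Cut at $0$. Then $E|\Phi_s-\Phi_s^*-\omega_D|\preceq n^{1-\nu}=H^2/n$. For $0<|t|\le t_1$ it follows that
\begin{equation}\label{eq:mu}
\hat\mu(t)=e^{it\omega_D}\hat\mu^*(t)+\varepsilon(t),\qquad|\varepsilon(t)|\le2,\quad E|\varepsilon(t)|\preceq H^2/n .
\end{equation}
Condition on $(X_j^*)_{j\le0}$ and apply Lemma~\ref{lem:A}. This gives
\begin{equation}\label{eq:mustar}
E|\hat\mu^*(t)|^2\le D^{-2}\sum_{s,s'}|\varphi_{|s-s'|}(t)|\le2A(t)/D\preceq1/(nt^2).
\end{equation}

(a) Let $\alpha_s=E\exp(it(\Lambda_s+\sum_{-2D<j\le0}\xi_j))$. A cut at $-2D$ and (\ref{eq:phi}) show that $|\alpha_s|\le|\varphi_{2D}(t)|+O^*(|t|)\preceq H|t|$ for $|t|\ge t_0$. Therefore
\[
|E\hat\mu^*(t)|\le D^{-1}\sum_s|\alpha_s||\varphi_s(t)|\preceq\frac{H}{n|t|}\le\frac H{\sqrt n}.
\]
By (\ref{eq:mu}) and (\ref{eq:mustar}),
\[
|Ee^{it\Phi(Y)}|=|E\hat\mu(t)|\le|E\hat\mu^*(t)|+|t|\,\|\omega_D\|_2\|\hat\mu^*(t)\|_2+E|\varepsilon(t)|\preceq H/\sqrt n .
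\]

(b) For $0<|t|\le t_1$ we have $\|\varepsilon(t)\|_2\preceq H/\sqrt n\le1/(|t|\sqrt n)$. Hence $\|\hat\mu(t)\|_2\preceq\min(1,1/(|t|\sqrt n))$, and the variable $\mathcal L=\int_{-t_1}^{t_1}|\hat\mu(t)|\,dt$ satisfies $\|\mathcal L\|_2\preceq n^{-1/2}$. By Theorem~\ref{th:esseen}(b), $\mu([-x,x])\le C(x+1/t_1)\mathcal L$ simultaneously for all $x\ge0$.

Put $\bar R=R[-n,n]/(\delta n)$. This variable dominates $R[s-n+1,s]/(\delta n)$ for every $s$, and $\|\bar R\|_2\preceq H$ by Proposition~\ref{prop:deg}. By stationarity, the probability in (b) is at most
\[
D^{-1}\sum_sP(|\Phi_s|\le\bar R)=E\mu([-\bar R,\bar R])\le C\big(\|\bar R\|_2+1/t_1\big)\|\mathcal L\|_2\preceq H/\sqrt n .\qedhere
\]
\end{proof}

\section{Proof of Main Results}

\begin{proof}[Proof of Proposition~\ref{prop:D}]
Part (i) is immediate from Theorem~\ref{th:berbee}, with $X_i^*=X_i$ for $i\le0$.

For (ii), apply that theorem to $(\zeta_i)$. Using conditional distributions and independent auxiliary variables, extend $(\zeta_i)_{i\le0}$ and $(\zeta_i^*)_{i\ge1}$ to two independent two-sided copies $\zeta'$ and $\zeta''$ of $\zeta$. Define $X_i^*$ by applying the functional to $\zeta'$ if $i\le0$, and to $\zeta''$ if $i\ge1$.

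Let $|i|\ge2k$. Outside an event of probability $\beta(k)$, the sequences that define $X_i$ and $X_i^*$ agree on $[i-k,i+k]$. The integral of $|X_i-X_i^*|$ over the event of agreement is at most $2a_k$. Thus
\begin{equation}\label{eq:close}
P(|X_i-X_i^*|>\epsilon)\le\beta(k)+2a_k/\epsilon .
\end{equation}
Both $(X_i,X_j)$ and $(X_i^*,X_j^*)$ have a law that is allowed in the definition of $1$-continuity. We compare the kernel at each of these pairs with $h(X_i^*,X_j)$. For $|i|,|j|\ge2k$, this bounds the left side of (\ref{eq:D2}) by $2\phi(\epsilon)+C(\beta(k)+a_k/\epsilon)$. Taking one argument independent of everything else, we get (\ref{eq:D1}) in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
First assume (N). Reversing time and exchanging the arguments of $h$ preserves the hypotheses and exchanges $h_1$ and $h_2$. So we may assume $\sigma_{22}>0$.

\emph{Part (i).} By taking limits, it suffices to treat bounded half-open intervals, say $k^{-1}n^{3/2}J_k=(p_k,q_k]$. For $y\in\V^n$ with partial sums $s_k$, put
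\[
\Phi^+(y)=\max_{k\in\K}(\gamma_k\cdot s_k-q_k)+s_n^{(2)},\qquad
\Phi^-(y)=\min_{k\in\K}(\gamma_k\cdot s_k-p_k)+s_n^{(2)} .
\]
The condition that $p_k<\gamma_k\cdot s_k+s_n^{(2)}\le q_k$ for all $k\in\K$ has the indicator
\[
1_{\{\Phi^+\le0<\Phi^-\}}=1_{\{\min(\Phi^+,\Phi^-)\le0\}}-1_{\{\Phi^-\le0\}} .
\]
Let $\Phi$ be either $\min(\Phi^+,\Phi^-)$ or $\Phi^-$. Both have the form required in Proposition~\ref{prop:shift}. Including the last term of (\ref{eq:lin}) changes $\Phi(Y)$ by at most $R[1,n]/(\delta n)$. By Proposition~\ref{prop:shift}(b), this changes $P(\Phi(Y)\le0)$ by $O^*(H/\sqrt n)$. It remains to compare $P(\Phi(Y)\le0)$ with $P(\Phi(G)\le0)$.

Use Lemma~\ref{lem:cut}(c) to make the parts of $Y$ before, in and after $\K$ independent. The first and last parts enter $\Phi$ only through their sums, and Lemma~\ref{lem:W1} applies to them. Given these parts, a $1$-Lipschitz function of $\Phi$ is a constant multiple of an admissible functional on $\K$. Hence
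\[
d_W(\Phi(Y),\Phi(G))\preceq H+e(n).
\]
The variable $\Phi(G)$ has an independent normal summand with variance at least $4D\sigma_{22}$. So its density is $O^*(n^{-1/2})$, and its characteristic function is at most $1/n$ in modulus for $|t|\ge t_0$. We apply Theorem~\ref{th:esseen}(a) with the cut-off $t_1$. For $|t|\le t_0$ we use the Wasserstein bound, and for $t_0\le|t|\le t_1$ we use Proposition~\ref{prop:shift}(a). This yields
\[
|P(\Phi(Y)\le0)-P(\Phi(G)\le0)|\preceq t_0\big(H+e(n)\big)+\frac H{\sqrt n}+\frac1{t_1\sqrt n}\preceq\frac{H+e(n)}{\sqrt n}.
\]
Proposition~\ref{prop:max} completes the proof of (i).

\emph{Part (ii).} Take $b=8$. By Proposition~\ref{prop:deg}, Lemma~\ref{lem:FN} and Gaussian tail bounds, the following holds outside an event of probability $O^*(H/\sqrt n)$. Both $|T_n|$ and $|Z|$ are $O((\log n)^{-2})$ on $[0,2\delta]\cup[1-2\delta,1]$, and $Z$ oscillates by at most $n^{-1/2}\log n$ on each interval $[k/n,(k+1)/n]$.

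Put $\eta=2n^{-1/2}\log n$. Up to the exceptional event, each of the two events in (ii) lies between the events in (i) for the intervals
\[
(f_-(k/n)+\eta,\ f_+(k/n)-\eta)\qquad\text{and}\qquad(f_-(k/n)-\eta,\ f_+(k/n)+\eta).
\]
For $Z$, these two events differ in probability by $O^*(\eta)$. Indeed, given $W$ up to time $N/n$, each of them restricts $W_2(1)-W_2(N/n)$ to an interval. The endpoints of the two intervals differ by at most $2\eta/\delta$, and this increment has density $O^*(1)$. Hence (ii) follows from (i).

\emph{Part (iii).} The preceding argument applies to $f_\pm=\pm x$, uniformly in $x\ge1/\log n$, and also with weak inequalities. By monotonicity in $x$, it remains to show that $P(\sup|Z|\le1/\log n)\le1/n$.

The variance of $(1-\lambda)W_1(1)-\lambda W_2(1)$ is a non-zero polynomial in $\lambda$, so it is bounded away from zero on some closed subinterval of $(0,1)$. Choose $m=\lceil\log n\rceil$ equidistant points $\lambda_j$ spanning this subinterval. The conditional variance of $Z(\lambda_j)$, given $W(1)$ and all $W(\lambda_i)$ with $i\ne j$, is at least $c/m$. The probability in question is therefore at most $(C\sqrt m/\log n)^m\le1/n$.

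\emph{Weak convergence.} The bands in (ii) are closed under finite intersections, so the probabilities of their finite unions converge. Let $\mathcal O\subset D[0,1]$ be open. Every continuous function in $\mathcal O$ that vanishes at $0$ and $1$ lies in such a band contained in $\mathcal O$. By separability, countably many of these bands cover all such functions. Thus $\liminf P(T_n\in\mathcal O)\ge P(Z\in\mathcal O)$.

If (N) fails, attach two independent random signs $\epsilon_i,\epsilon_i'$ to each observation, and use the kernel $h(X_i,X_j)+u(\epsilon_i+\epsilon_j')$ with $u>0$. Condition $(D_\nu)$ is preserved and $\Sigma$ becomes $\Sigma+u^2I$, so the case already proved applies. The processes $T_n$ and $Z$ change by terms whose expected supremum norm is at most $Cu$. Letting $u\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We shall choose integers $k_r\ge2$ with $k_{r+1}\ge2k_r$. Let $\epsilon_i$ be random signs. Let $\eta_i^r\in\{-1,0,1\}$ be symmetric, with $P(\eta_i^r\ne0)=\pi_r:=k_r^{-\nu-1}$. All these variables are independent. Let $\xi_i^r$ be the last non-zero value among $\eta^r_{i-k_r+1},\ldots,\eta_i^r$, and $0$ if there is none. Put
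\[
X_i^r=\epsilon_i+\sum_{s\le r}2^{-s}\xi_i^s,\qquad 0\le r\le\infty .
\]
Setting all $\eta_j^s$ with $j\le0$ equal to zero makes $(X_i^r)_{i\ge k}$ independent of $(X_i^r)_{i\le0}$. This changes $(X_i^r)_{i\ge k}$ with probability at most $\sum_{k_s>k}k_s\pi_s=O(k^{-\nu})$. So all these processes have $\beta(k)=O(k^{-\nu})$.

For $0\le j<k_r$, the covariance $E\xi_0^r\xi_j^r$ is the probability that both values come from the same non-zero $\eta_i^r$. It lies between $(k_r-j)\pi_r(1-\pi_r)^{2k_r}$ and $k_r\pi_r$, and it vanishes for $j\ge k_r$. The long-run variances $v_r$ of $X^r$ therefore satisfy
\[
1\le v_r\le C,\qquad v_\infty-v_{r-1}\ge c4^{-r}k_r^{1-\nu}.
\]
In particular (N) holds, and the limit process for $X^r$ is $\sqrt{v_r}\,W^{(0)}$.

Let $\Delta_n(r)$ be the distance $\Delta_n$ for $X^r$, and let $b_n=n^{-(\nu-1)/2}(\log n)^{-2}$. Suppose that $k_1,\ldots,k_{r-1}$ have been chosen. If $\Delta_n(r-1)/b_n$ is unbounded, then $X^{r-1}$ is the required process. Otherwise $\Delta_n(r-1)\le C_rb_n$ for all $n\ge2$. In that case take a large $n=n_r$, and put $k_r=\lceil\sqrt n\log n\rceil$.

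Whatever the later choices, the samples of size $n$ from $X^\infty$ and $X^{r-1}$ differ with probability at most
\[
\sum_{s\ge r}(n+k_s)\pi_s\le Cnk_r^{-\nu-1}\le Cb_n .
\]
The law of $\sup|W^{(0)}|$ has a continuous positive density on $(0,\infty)$. So the two limiting distribution functions differ at the point $1$ by at least $c(v_\infty-v_{r-1})\ge c'4^{-r}b_n\log n$. Consequently
\[
\Delta_n(\infty)\ge(c'4^{-r}\log n-C-C_r)\,b_n\ge rb_n
\]
if $n_r$ is large enough. If the construction never stops, $X^\infty$ is the required process.
\end{proof}

\section{Appendix: Some Auxiliary Results from the Literature}

We state the two results that were quoted in the proofs. The first is a coupling that works for all gaps at the same time.

\begin{theorem}[Berbee (1979), Theorem 4.4.7]\label{th:berbee}
Let $(\zeta_i)_{i\in\Z}$ be a stationary process in a standard Borel space, with coefficients $\beta(k)$. On an extension of the probability space there is a copy $(\zeta_i^*)_{i\ge1}$ of $(\zeta_i)_{i\ge1}$, independent of $(\zeta_i)_{i\le0}$, such that
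\[
P(\zeta_i\ne\zeta_i^*\text{ for some }i\ge k)\le\beta(k)\qquad\text{for all }k\ge1 .
\]
\end{theorem}

The second consists of Esseen's smoothing and concentration inequalities; see Petrov (1995).

\begin{theorem}\label{th:esseen}
There is an absolute constant $C$ such that the following holds for all $T>0$.

(a) If $U,V$ are real random variables and $V$ has a density bounded by $m$, then
\[
\sup_x|P(U\le x)-P(V\le x)|\le C\int_{-T}^T\frac{|Ee^{itU}-Ee^{itV}|}{|t|}\,dt+\frac{Cm}T .
\]

(b) If $\mu$ is a probability measure on $\R$, then every interval of length $1/T$ has $\mu$-measure at most $CT^{-1}\int_{-T}^T|\hat\mu(t)|\,dt$.
\end{theorem}

\end{document}
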